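\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\F}{\mathbb F_2}
\newcommand{\Car}{\mathcal C}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{On the maximal operator of generalized Walsh series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A unitary matrix with constant first row generates a generalized Walsh basis of $L^2[0,1]$. We ask whether Carleson's maximal inequality in $L^2$ holds for these bases. We show that it fails as soon as one row has a zero and is proportional to a vector with entries $0,\pm1$. For the Haar matrices of order at least $4$ we find the exact range of the inequality: the maximal operator is of weak type $(2,2)$, so the expansions of $L^2$ functions converge almost everywhere, but it is bounded on $L^p$, $p<\infty$, precisely when $p>2$. The proof of unboundedness uses linear codes for the erasure channel.
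\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The supremum of the partial sums of a Walsh series is controlled, in the $L^2$ norm, by the sum of the series. This analog of the Carleson--Hunt inequality goes back to Billard \cite{Bil67} and Sj\"olin \cite{Sjo69}. It extends to bounded Vilenkin systems \cite{Gos73} and to other product systems of functions of modulus one, see \cite{Sch76}.

A larger class of Walsh type bases was obtained in \cite{DPS14} from representations of the Cuntz algebras. There is one basis for every $N\times N$ unitary matrix $A$ with constant first row, and its elements have modulus one only when $\sqrt NA$ is a Hadamard matrix. Dutkay and Picioroaga \cite{DP14} proved that the partial sums of length $N^q$ form a martingale, and observed numerically that the other partial sums behave erratically; see also the recent survey \cite[Section 13.11]{Epi26}. Dutkay, Picioroaga and Silvestrov \cite{DPS18} found that the uncertainty principle can be weaker for matrices that are not Hadamard, and tested several such matrices on the compression of signals.

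It is natural to ask whether the maximal inequality survives this generalization. In $L^p$, $p\ne2$, even the individual partial sums can fail to be uniformly bounded. Toledo \cite{Tol08} showed this for the representative product system on the complete product of the symmetric group $\mathfrak S_3$, which is a generalized Walsh basis with $N=6$. This is the closest negative result known to us. It has no counterpart in $L^2$, where the partial sums are orthogonal projections. Majorants of general orthonormal systems are studied in \cite{Kas77} and \cite{KS89}, but here both the system and its order are prescribed by one small matrix.

We show that the $L^2$ inequality does fail. This happens for the two matrices with zero entries used in \cite[Section 6]{DPS18}, for the system on the product of $\mathfrak S_3$, and for the Haar matrices. In the last case it fails even though all $L^2$ expansions converge almost everywhere.

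In Section \ref{s2} we introduce families of polynomials whose coefficients are classical Walsh polynomials with disjoint spectra. In Section \ref{s3} we show that placing a block of new digits in front of such a family adds more to its maximal function than it takes away, and we deduce the main result, Theorem \ref{main}. Polynomials with disjoint spectra are a known tool for rearranged Fourier series, see \cite{Lew26} and the references therein. We also borrow random linear codes for the erasure channel \cite{Eli55}, coset coding \cite{OW84}, and the superpositions over cosets used in quantum codes \cite{CS96}. In Section \ref{s4} we prove the complementary positive results for a class of matrices that contains the Haar matrices. Section \ref{s5} is devoted to examples.

We end the introduction with the definition of the bases. Let $X=\{0,\dots,N-1\}$ and let $A=(a_{ij})_{i,j\in X}$ be unitary, with $a_{0j}=1/\sqrt N$ for all $j$. Put
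$$m_i(j)=\sqrt N a_{ij},\qquad Z_i=\{j\in X: m_i(j)\neq0\}.$$
For $x=x_1/N+x_2/N^2+\dots$ and $n=n_1+Nn_2+\dots$, written in base $N$, let
\begin{equation}\label{walsh}
W_n(x)=m_{n_1}(x_1)m_{n_2}(x_2)\cdots.
\end{equation}
The product is finite because $m_0=1$.

\begin{theorem}\cite{DPS14}
The functions $W_n$, $n\geq0$, form an orthonormal basis of $L^2[0,1]$.
\end{theorem}

The partial sums and the maximal operator are
$$P_nf=\sum_{k<n}\ip{f}{W_k}W_k,\qquad \Car f=\Car^Af=\sup_n|P_nf|.$$

\section{Admissible families of polynomials}\label{s2}

In this section we set up the quantity to be increased and the functions from which the new block of digits is built.

\medskip
{\bf Notation.} Every finite set carries its uniform probability measure, and $\F$ is the field with two elements. A \emph{polynomial} is a function of the first $q$ digits, for some $q$. We regard it as a function on $X^q$. The functions $W_n$, $n<N^q$, form an orthonormal basis of $L^2(X^q)$.
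\medskip

\begin{lemma}\label{two}
Let $f$ be a polynomial on $X^{q'}\times X^q$. Then
\begin{enumerate}
\item $\Car f(y,x)\geq \Car(f(y,\cdot))(x)$ for all $y\in X^{q'}$, $x\in X^q$;
\item $2\,\Car f\geq|\ip{f}{W_n}W_n|$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{walsh}, $P_{N^{q'}n}$ acts as the identity in $y$ and as $P_n$ in $x$. This gives (i). The term in (ii) is $P_{n+1}f-P_nf$.
\end{proof}

\begin{definition}
An \emph{admissible family} is a function on $\F^d\times X^q$, for some $d,q\geq1$, of the form
\begin{equation}\label{adm}
\Phi(g,x)=\sum_{s\in\F^d}c_s(-1)^{s\cdot g}W_{\nu(s)}(x),\qquad\sum_s|c_s|^2=1,
\end{equation}
where $\nu:\F^d\to\{0,\dots,N^q-1\}$ is any map. Thus each character of $\F^d$ carries at most one generalized Walsh function. We put
$$\Gamma(\Phi)=\int_{\F^d}\|\Car(\Phi(g,\cdot))\|_2^2\,dg.$$
\end{definition}

The constant $1$ is admissible. Since $\int\|\Phi(g,\cdot)\|_2^2\,dg=1$, an $L^2$ bound for $\Car$ on polynomials implies that $\Gamma$ is bounded.

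\begin{definition}
Rows $i$ and $j$ of $A$ form a \emph{signed pair} if $Z_i\neq Z_j$, the set $Z=Z_i\cap Z_j$ is not empty, and there is a constant $c$ such that $m_i/m_j$ takes only the values $\pm c$ on $Z$.
\end{definition}

A row which has a zero and is proportional to a vector with entries $0,\pm1$ forms a signed pair with the constant row.

Fix a signed pair $i,j$. On $Y=X^2$ consider the two generalized Walsh functions
$$e_0(y)=m_i(y_1)m_j(y_2),\qquad e_1(y)=m_j(y_1)m_i(y_2).$$
At each point of $Z^2$ we have $e_1=\pm e_0$, and outside $Z^2$ we have $e_0e_1=0$. The number
$$\beta=\int_{Z^2}|e_0|^2=\int_{Z^2}|e_1|^2$$
lies in $(0,1)$, because $Z\ne\emptyset$ and $Z_i\neq Z_j$. Fix $r$ with $2^r\geq N^2$, let $G=\F^{2r+1}$, and for $\theta\geq0$ put
\begin{equation}\label{btheta}
\kappa_\theta=1+\theta^2\beta(1-\beta),\qquad b_\theta=2^{-r}\beta\,\frac{(1+\theta(1-\beta))^2}{\kappa_\theta}.
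\end{equation}

\begin{lemma}\label{block}
There are a set $B\subset G\times Y$ and, for every $\theta\geq0$, two functions $\varphi^\theta_0,\varphi^\theta_1$ on $G\times Y$ with the following properties.
\begin{enumerate}
\item Each character of $G$ occurs in at most one of the two functions, and its coefficient there is a multiple of a single $W_n(y)$.
\item At each point of $B$, $\varphi_1^\theta=\pm\varphi_0^\theta$. Outside $B$, $\varphi_0^\theta\varphi_1^\theta=0$.
\item For $u,u'\in\{0,1\}$,
$$\int_B\varphi^\theta_u\overline{\varphi^\theta_{u'}}=\delta_{u,u'}b_\theta,\qquad \int_{B^c}\varphi^\theta_u\overline{\varphi^\theta_{u'}}=\delta_{u,u'}(1-b_\theta).$$
\item For $u,u'\in\{0,1\}$ and $g\in G$,
$$\ip{\varphi^\theta_{u'}(g,\cdot)}{e_u}e_u=\delta_{u,u'}\,\kappa_\theta^{-1/2}\varphi^0_u(g,\cdot).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=(\eta,v_0,v_1)\in\F\times\F^r\times\F^r$. Choose distinct vectors $\xi_n\in\F^r$, $0\le n<N^2$, and define
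$$F_{u,n}(g)=2^{r/2}(-1)^{u\eta+\xi_n\cdot v_u}\,\delta_{v_{1-u},0}.$$
These functions have norm one. A character that occurs in $F_{u,n}$ determines $u$, by its frequency in $\eta$, and then $n$, by its frequency in $v_u$. So their spectra are pairwise disjoint.

Let $\psi_u=(1+\theta(\chi_{Z^2}-\beta))e_u$, where $\chi$ denotes the characteristic function. Then $\|\psi_u\|_2^2=\kappa_\theta$ and $\ip{\psi_u}{e_u}=1$. Since $e_0\overline{e_1}$ is supported in $Z^2$, the number $\ip{\psi_u}{e_{1-u}}$ is a multiple of $\ip{e_u}{e_{1-u}}=0$. Define
$$\varphi_u^\theta(g,y)=\kappa_\theta^{-1/2}\sum_{n<N^2}\ip{\psi_u}{W_n}F_{u,n}(g)W_n(y),\qquad B=\{v_0=v_1=0\}\times Z^2.$$
Then $\|\varphi_u^\theta\|_2=1$, and (i) and (iv) hold.

If $(v_0,v_1)\neq(0,0)$, one of the two functions vanishes. If $v_0=v_1=0$, then
$$\varphi_u^\theta(g,y)=\kappa_\theta^{-1/2}2^{r/2}(-1)^{u\eta}\psi_u(y).$$
This proves (ii), and it gives $\int_B|\varphi_u^\theta|^2=b_\theta$. The integrals in (iii) with $u\neq u'$ vanish on averaging over $\eta$.
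\end{proof}

\section{Unboundedness on $L^2$}\label{s3}

We now take $t$ copies of the block in Lemma \ref{block}. For $\omega\in(G\times Y)^t$ and $\mathbf u\in\F^t$ put
$$\varphi_{\mathbf u}^\theta(\omega)=\prod_{k=1}^t\varphi^\theta_{u_k}(\omega_k),\qquad D(\omega)=\{k:\omega_k\in B\}.$$
By Lemma \ref{block}(ii), the condition $\varphi_{\mathbf u}^\theta(\omega)\ne0$ determines the bits of $\mathbf u$ outside $D(\omega)$. We think of $D(\omega)$ as the set of erased positions. For a collection $\mathcal D$ of subsets of $\{1,\dots,t\}$ let
$$\pi_\theta(\mathcal D)=\sum_{D\in\mathcal D}b_\theta^{\#D}(1-b_\theta)^{t-\#D}.$$
By Lemma \ref{block}(iii),
\begin{equation}\label{orth}
\int_{\{D(\omega)\in\mathcal D\}}\varphi^\theta_{\mathbf u}\,\overline{\varphi^\theta_{\mathbf u'}}\,d\omega=\delta_{\mathbf u,\mathbf u'}\,\pi_\theta(\mathcal D).
\end{equation}

In the next proposition the old family reappears intact where there are many erasures. Where there are few, single terms of the expansion make a new contribution. The essential point is that the first event is measured by $\pi_\theta$ and the second by $\pi_0$.

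\begin{proposition}\label{step}
Let $\Phi$ be an admissible family as in \eqref{adm}. Let $H:\F^t\to\F^h$ and $J:\F^t\to\F^d$ be linear maps such that $(H,J)$ maps $\F^t$ onto $\F^{h+d}$. Write $\F^D$ for the space of vectors supported in $D$, and let
\begin{align*}
\mathcal D_1&=\{D: (H,J)\text{ maps }\F^D\text{ onto }\F^{h+d}\},\\
\mathcal D_2&=\{D: H\text{ is injective on }\F^D\}.
\end{align*}
Then for every $\theta\geq0$ there is an admissible family $\Phi'$ with
\begin{equation}\label{gain}
\Gamma(\Phi')\geq\pi_\theta(\mathcal D_1)\,\Gamma(\Phi)+\tfrac14\kappa_\theta^{-t}\,\pi_0(\mathcal D_2).
\end{equation}
\end{proposition}

\begin{proof}
The cosets $K_s=\{\mathbf u:H\mathbf u=0,\ J\mathbf u=s\}$, $s\in\F^d$, partition $\ker H$, and each has $L=2^{t-h-d}$ elements. Define
$$\Lambda_s=L^{-1/2}\sum_{\mathbf u\in K_s}\varphi^\theta_{\mathbf u},\qquad \Phi'(\omega,x)=\sum_{s\in\F^d}c_s\Lambda_s(\omega)W_{\nu(s)}(x).$$
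Write $\omega=(\mathbf g,\mathbf y)\in G^t\times Y^t$. We regard $\Phi'$ as a family, indexed by $\mathbf g$, of polynomials in $(\mathbf y,x)\in X^{2t+q}$. By \eqref{orth} the functions $\Lambda_s$ are orthonormal, so $\|\Phi'\|_2=1$. By Lemma \ref{block}(i), a character of $G^t$ occurs in at most one $\varphi^\theta_{\mathbf u}$, and its coefficient in $\Phi'$ is a multiple of a single product $W_n(\mathbf y)W_{\nu(J\mathbf u)}(x)$. Hence $\Phi'$ is admissible.

Put $M(\omega,x)=\Car(\Phi'(\mathbf g,\cdot))(\mathbf y,x)$, so that $\Gamma(\Phi')=\iint M^2$. Let $\Omega_1$ and $\Omega_2$ be the sets where $D(\omega)\in\mathcal D_1$ and $D(\omega)\in\mathcal D_2$. They are disjoint, since $\#D\geq h+d$ on $\mathcal D_1$ and $\#D\leq h$ on $\mathcal D_2$.

\emph{The integral over $\Omega_1$.} Let $\omega\in\Omega_1$ and $D=D(\omega)$. Choose a linear map $\mathbf v:\F^d\to\F^D$ with $H\mathbf v(s)=0$ and $J\mathbf v(s)=s$. Then $K_s=K_0+\mathbf v(s)$. By Lemma \ref{block}(ii) there are signs $\varepsilon_k$ with $\varphi_1^\theta(\omega_k)=\varepsilon_k\varphi_0^\theta(\omega_k)$ for $k\in D$. Therefore
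$$\varphi^\theta_{\mathbf u+\mathbf v(s)}(\omega)=\varphi^\theta_{\mathbf u}(\omega)\prod_{k\in D}\varepsilon_k^{\mathbf v(s)_k}.$$
The last product is a character in $s$, say $(-1)^{s\cdot\gamma(\omega)}$ with $\gamma(\omega)\in\F^d$. Summing over $\mathbf u\in K_0$ we obtain
$$\Lambda_s(\omega)=(-1)^{s\cdot\gamma(\omega)}\Lambda_0(\omega),\qquad\Phi'(\omega,\cdot)=\Lambda_0(\omega)\,\Phi(\gamma(\omega),\cdot).$$
By \eqref{orth},
$$\int_{\Omega_1}(-1)^{s\cdot\gamma(\omega)}|\Lambda_0(\omega)|^2\,d\omega=\int_{\Omega_1}\Lambda_s\overline{\Lambda_0}=\delta_{s,0}\,\pi_\theta(\mathcal D_1).$$
So $\gamma$ carries the measure $|\Lambda_0|^2d\omega$ on $\Omega_1$ to $\pi_\theta(\mathcal D_1)$ times the uniform measure on $\F^d$. With Lemma \ref{two}(i), this gives
$$\int_{\Omega_1}\int M^2\,dx\,d\omega\geq\int_{\Omega_1}|\Lambda_0(\omega)|^2\,\|\Car(\Phi(\gamma(\omega),\cdot))\|_2^2\,d\omega=\pi_\theta(\mathcal D_1)\,\Gamma(\Phi).$$

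\emph{The integral over $\Omega_2$.} For $\mathbf u\in\ker H$, consider the basis function $e_{u_1}\otimes\dots\otimes e_{u_t}\otimes W_{\nu(J\mathbf u)}$. By Lemma \ref{block}(iv), the corresponding term in the expansion of $\Phi'(\mathbf g,\cdot)$ is
$$T_{\mathbf u}(\omega,x)=L^{-1/2}\kappa_\theta^{-t/2}\,c_{J\mathbf u}\,\varphi^0_{\mathbf u}(\omega)W_{\nu(J\mathbf u)}(x).$$
If $T_{\mathbf u}$ and $T_{\mathbf u'}$ are both nonzero at $(\omega,x)$, then $\mathbf u+\mathbf u'\in\F^{D(\omega)}\cap\ker H$, by Lemma \ref{block}(ii). Thus, for $\omega\in\Omega_2$, at most one of these terms is nonzero, and Lemma \ref{two}(ii) gives $4M^2\geq\sum_{\mathbf u}|T_{\mathbf u}|^2$. Using \eqref{orth} with $\theta=0$,
$$4\int_{\Omega_2}\int M^2\,dx\,d\omega\geq L^{-1}\kappa_\theta^{-t}\sum_{\mathbf u\in\ker H}|c_{J\mathbf u}|^2\,\pi_0(\mathcal D_2)=\kappa_\theta^{-t}\pi_0(\mathcal D_2).$$
Adding the two estimates gives \eqref{gain}.
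\end{proof}

\begin{theorem}\label{main}
If $A$ has a signed pair of rows, then $\Car^A$ is not bounded on $L^2[0,1]$. Moreover, for every set $E\subset[0,1]$ of positive measure there is $f\in L^2[0,1]$ such that
$$\int_E(\Car^Af)^2=\infty.$$
\end{theorem}

\begin{proof}
Suppose that $\Car$ satisfies an $L^2$ bound on polynomials. Then the supremum $\Gamma_*$ of $\Gamma$ over all admissible families is finite. Fix $R>0$ and an admissible family $\Phi$, and with it the number $d$. For large $t$ put
$$\theta=t^{-1/2},\qquad h=\left\lfloor b_0t-R\sqrt{b_0(1-b_0)t}\right\rfloor.$$
By \eqref{btheta}, $\kappa_\theta^{-t}\geq e^{-1/4}>1/2$ and $b_\theta=b_0+2b_0(1-\beta)t^{-1/2}+O(t^{-1})$. By the central limit theorem, as $t\to\infty$, the variable
$$\frac{\#D-b_0t}{\sqrt{b_0(1-b_0)t}}$$
converges in law to a Gaussian of variance one. The limit has mean $0$ under $\pi_0$, and under $\pi_\theta$ it has mean
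$$z=2(1-\beta)\sqrt{b_0/(1-b_0)}>0.$$
Note that $z$ depends neither on $R$ nor on $\Phi$.

Choose the entries of the matrices $H$ and $J$ independently and uniformly in $\F$. For a fixed $D$, a union bound over the nontrivial linear combinations of rows, respectively of columns, gives
$$\mathbb P(D\notin\mathcal D_1)\leq2^{h+d-\#D},\qquad\mathbb P(D\notin\mathcal D_2)\leq2^{\#D-h}.$$
Taking $D=\{1,\dots,t\}$, we see that $(H,J)$ is onto with probability tending to one. Let $\Psi(R)=(2\pi)^{-1/2}\int_R^\infty e^{-\tau^2/2}d\tau$. Keeping only the sets with $\#D\geq h+t^{1/4}$, respectively $\#D\leq h-t^{1/4}$, we get
$$\liminf_{t\to\infty}\E\,\pi_\theta(\mathcal D_1)\geq1-\Psi(R+z),\qquad\liminf_{t\to\infty}\E\,\pi_0(\mathcal D_2)\geq\Psi(R).$$
Whenever $(H,J)$ is onto, the right-hand side of \eqref{gain} is at most $\Gamma_*$. Averaging over such pairs and letting $t\to\infty$,
$$\Gamma_*\geq(1-\Psi(R+z))\,\Gamma(\Phi)+\tfrac18\Psi(R).$$
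Take the supremum over $\Phi$. Since $\Psi(R+z)\leq e^{-Rz}\Psi(R)$, we obtain
$$\Gamma_*\geq\frac{\Psi(R)}{8\Psi(R+z)}\geq\frac{e^{Rz}}8$$
for every $R>0$, a contradiction.

For the second statement, suppose that $\Car f\in L^2(E)$ for all $f\in L^2$. The uniform boundedness principle, applied to the seminorms $\|\max_{n\leq k}|P_nf|\|_{L^2(E)}$, gives $\int_E(\Car f)^2\leq C\|f\|_2^2$. The Cuntz isometry $S_0f(x)=f(Nx\bmod1)$ satisfies $S_0W_n=W_{Nn}$, so it commutes with $\Car$. Since $x\mapsto Nx\bmod 1$ is mixing, for every polynomial $f$ we have
$$|E|\,\|\Car f\|_2^2=\lim_{k\to\infty}\int_E(\Car S_0^kf)^2\leq C\|f\|_2^2.$$
We have just shown that this is impossible.
\end{proof}

\section{Matrices of Haar type}\label{s4}

In this section we show that, for a class of matrices to which Theorem \ref{main} often applies, the weak form of the maximal inequality is still true. We follow the usual decomposition into tiles and trees, as in \cite{Thi00}, with the intervals replaced by the supports of the wave packets.

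\begin{definition}\label{haar}
The matrix $A$ is \emph{of Haar type} if, for every $i$,
\begin{enumerate}
\item $|m_i|$ is constant on $Z_i$;
\item multiplication by $\chi_{Z_i}$ commutes with the orthogonal projection $\Pi_i$ of $L^2(X)$ onto the span of $m_0,\dots,m_{i-1}$.
\end{enumerate}
\end{definition}

This holds if $\sqrt NA$ is Hadamard. It also holds for the Haar matrix of order $2^k$ with its rows in the usual order. Indeed, for $i\geq1$ the rows that precede row $i$ span the functions constant on the atoms of a partition, and $Z_i$ is one of these atoms.

Let $A$ be of Haar type and let $f$ be a polynomial on $X^q$. A \emph{tile} of level $j$, $0\le j\le q$, is a string of digits $Q=(y_1,\dots,y_j\,|\,n_{j+1},\dots,n_q)$. Its wave packet is
$$w_Q(x)=N^{j/2}\prod_{k\leq j}\delta_{x_k,y_k}\prod_{k>j}m_{n_k}(x_k).$$
If $R_Q$ is the support of $w_Q$, then $|w_Q|=|R_Q|^{-1/2}$ on $R_Q$. For tiles of levels $j\le j'$ write $Q\leq Q'$ if $\ip{w_Q}{w_{Q'}}\neq0$. This means that
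$$y'_k=y_k\ \ (k\leq j),\qquad y'_k\in Z_{n_k}\ \ (j<k\leq j'),\qquad n'_k=n_k\ \ (k>j').$$
Hence $\leq$ is a partial order, $Q\le Q'$ implies $R_{Q'}\subset R_Q$, and incomparable tiles have orthogonal wave packets. Put
$$\sigma(Q)=\frac{|\ip{f}{w_Q}|}{|R_Q|^{1/2}},\qquad\sigma^*(Q)=\max_{Q'\leq Q}\sigma(Q'),\qquad\mathcal Mf(x)=\max_{R_Q\ni x}\sigma(Q).$$

For $x\in X^q$ and $n<N^q$ define
$$Q_l=(x_1,\dots,x_l\,|\,n_{l+1},\dots,n_q),\qquad Q_l^i=(x_1,\dots,x_{l-1}\,|\,i,n_{l+1},\dots,n_q).$$
The number $\ip{f}{w_{Q_l}}w_{Q_l}(x)$ is the sum at $x$ of those terms of the expansion of $f$ whose indices have the digits $n_{l+1},\dots,n_q$ in the places $l+1,\dots,q$. Therefore
$$P_nf(x)=\sum_{l=1}^q\Delta_l,\qquad\Delta_l=\sum_{i<n_l}\ip{f}{w_{Q_l^i}}w_{Q_l^i}(x).$$
We set $\Delta_0=0$. If $w_{Q_l^i}(x)\neq0$, then $x\in R_{Q_l}$ and $Q_l^i\leq Q_l$, so
\begin{equation}\label{jump}
|\Delta_l|\leq N\sigma^*(Q_l)\,\chi_{R_{Q_l}}(x).
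\end{equation}

\begin{lemma}\label{tree}
Let $Q=(y_1,\dots,y_j\,|\,n_{j+1},\dots,n_q)$ and $\lambda>0$. For $x\in R_Q$ put
$$U_{Q,\lambda}(x)=\max\Big\{\Big|\sum_{j<l\leq b}\Delta_l\Big|:\ j\leq b\leq q,\ \sigma^*(Q_b)\leq\lambda\Big\},$$
with $\max\emptyset=0$. Then $\int_{R_Q}U_{Q,\lambda}^r\leq C_{r,N}\lambda^r|R_Q|$ for $2\leq r<\infty$.
\end{lemma}

\begin{proof}
We may assume $\sigma^*(Q)\leq\lambda$. Under the uniform probability on $R_Q$, the digits $x_l$, $l>j$, are independent, and $x_l$ has density $|m_{n_l}|^2$. Write $\E_l$ for the conditional expectation given $x_1,\dots,x_l$. Put
$$M_l=\frac{|w_Q(x)|}{w_Q(x)}\ip{f}{w_{Q_l}}w_{Q_l}(x),\qquad d_l=\frac{|w_Q(x)|}{w_Q(x)}\Delta_l.$$
For $l>j$ there are numbers $\gamma_i$, depending only on $x_1,\dots,x_{l-1}$, such that
$$M_{l-1}=\gamma_{n_l},\qquad M_l=\sum_{i\in X}\gamma_i\frac{m_i(x_l)}{m_{n_l}(x_l)},\qquad d_l=\sum_{i<n_l}\gamma_i\frac{m_i(x_l)}{m_{n_l}(x_l)}.$$
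The rows of $A$ are orthogonal, so $(M_l)$ is a martingale and $\E_{l-1}d_l=0$. With $\rho=\sum_{i\neq n_l}\gamma_im_i$, Definition \ref{haar}(ii) gives
\begin{equation}\label{sub}
\tfrac1N|d_l|^2\le\E_{l-1}|d_l|^2=\|\chi_{Z_{n_l}}\Pi_{n_l}\rho\|_2^2\leq\|\chi_{Z_{n_l}}\rho\|_2^2=\E_{l-1}|M_l-M_{l-1}|^2.
\end{equation}

The sequence $\sigma^*(Q_l)$, $l\geq j$, is nondecreasing. Call a step $l>j$ with $\sigma^*(Q_{l-1})\leq\lambda$ \emph{safe} if $\sigma^*(Q_l)\leq\lambda$ for every value of $x_l\in Z_{n_l}$, and \emph{risky} otherwise. Both properties depend only on $x_1,\dots,x_{l-1}$. At a risky step the level $\lambda$ is exceeded with conditional probability at least $1/N$. So the number $V$ of risky steps satisfies $\mathbb P(V>k)\leq(1-1/N)^k$.

Let $\tau$ be the last index with $\sigma^*(Q_\tau)\leq\lambda$. Every step in $(j,\tau]$ is safe or risky, all safe steps lie there, and $|M_l|=\sigma(Q_l)\leq\lambda$ for $j\le l\leq\tau$. Denote summation over the safe steps by $\sum'$. Using \eqref{jump}, we get
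$$\Big|{\sum_l}'(M_l-M_{l-1})\Big|\leq2\lambda(1+V),\qquad U_{Q,\lambda}\leq\max_b\Big|{\sum_{l\leq b}}'d_l\Big|+N\lambda V.$$
For martingale differences $\zeta_l$ and $2\le r<\infty$ we have, by \cite{Bur73},
\begin{align*}
\Big\|\max_b\Big|\sum_{l\le b}\zeta_l\Big|\Big\|_r&\le C_r\Big\|\Big(\sum_l|\zeta_l|^2\Big)^{1/2}\Big\|_r,\\
\Big\|\Big(\sum_l\E_{l-1}|\zeta_l|^2\Big)^{1/2}\Big\|_r&\le C_r\Big\|\sum_l\zeta_l\Big\|_r.
\end{align*}
Apply the first inequality to $d_l$ and the second to $M_l-M_{l-1}$, both restricted to the safe steps, and connect them by \eqref{sub}. This gives $\|U_{Q,\lambda}\|_r\leq C_{r,N}\lambda\|1+V\|_r$, and the lemma follows.
\end{proof}

\begin{theorem}\label{weak}
Let $A$ be of Haar type.
\begin{enumerate}
\item $\Car^A$ is of weak type $(2,2)$, and $P_nf\to f$ a.e.\ for every $f\in L^2[0,1]$.
\item $\Car^A$ is bounded on $L^p[0,1]$ for $2<p<\infty$.
\item If $\sqrt NA$ is Hadamard, then $\Car^A$ is also bounded on $L^2[0,1]$.
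\end{enumerate}
\end{theorem}

Part (iii) belongs to the classical theory recalled in the introduction. We include it because it follows from the same estimate.

\begin{proof}
Since $P_{N^q}$ is a conditional expectation, it is enough to prove the inequalities for polynomials, with constants independent of $q$. Fix $2\le p<\infty$, $\lambda>0$ and $\alpha\geq1$. For $k\geq0$ put $\lambda_k=2^{-k}\lambda$, and let $\mathcal Q_k$ be the set of minimal elements of $\{Q:\sigma(Q)>\lambda_k\}$. Their wave packets are orthonormal. So the map
$$g\mapsto\big(\ip{g}{w_Q}|R_Q|^{-1/2}\big)_{Q\in\mathcal Q_k}$$
is a contraction from $L^2$ into $\ell^2$ with weights $|R_Q|$. It is also a contraction from $L^\infty$ into $\ell^\infty$. By the Riesz--Thorin theorem,
\begin{equation}\label{count}
\sum_{Q\in\mathcal Q_k}|R_Q|\leq\lambda_k^{-p}\|f\|_p^p.
\end{equation}
For $k=0$ this gives $|\{\mathcal Mf>\lambda\}|\leq\lambda^{-p}\|f\|_p^p$. Let
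$$E=\bigcup_{k\geq1}\bigcup_{Q\in\mathcal Q_k}\{x\in R_Q:U_{Q,2\lambda_k}(x)>\alpha2^{-k/2}\lambda\}.$$
By \eqref{count} and Lemma \ref{tree} with $r=2p+2$,
$$|E|\leq C\alpha^{-r}\sum_{k\geq1}2^{-kr/2}2^{kp}\lambda^{-p}\|f\|_p^p= C\alpha^{-r}\lambda^{-p}\|f\|_p^p.$$

Let $x\notin E$, $\mathcal Mf(x)\leq\lambda$ and $n<N^q$. The indices $l$ with $x\in R_{Q_l}$ form an interval $[l_0,q]$. On it the tiles $Q_l$ increase, and $\sigma^*(Q_l)\leq\lambda$. By \eqref{jump}, only the indices in this interval with $\sigma^*(Q_l)>0$ contribute to $P_nf(x)$. For $k\geq1$, those with $\lambda_k<\sigma^*(Q_l)\leq2\lambda_k$ form an interval $[a,b]$, possibly empty. If it is not empty, choose $Q\in\mathcal Q_k$ with $Q\leq Q_a$. Then $x\in R_Q$, and the digits of $Q$ in the places beyond $a$ are those of $n$. Hence $\sum_{a<l\le b}\Delta_l$ is a difference of two of the sums in the definition of $U_{Q,2\lambda_k}(x)$, and
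$$\Big|\sum_{l=a}^b\Delta_l\Big|\leq2N\lambda_k+2\alpha2^{-k/2}\lambda.$$
Sum over $k$, and note that $|f|\le\mathcal Mf$. We get $\Car f(x)\leq C_N\alpha\lambda$. Thus
\begin{equation}\label{good}
|\{\Car f>C_N\alpha\lambda\}|\leq|\{\mathcal Mf>\lambda\}|+C\alpha^{-2p-2}\lambda^{-p}\|f\|_p^p.
\end{equation}
With $\alpha=1$, this shows that $\Car$ is of weak type $(p,p)$ for $2\leq p<\infty$. Now (i) follows from the density of the polynomials, and (ii) from the Marcinkiewicz theorem.

In the Hadamard case the sets $R_Q$ are $N$-adic intervals, so Doob's inequality gives $|\{\mathcal Mf>\lambda\}|\leq\|f\|_1/\lambda$. Let $|f|\leq1$ and $\lambda\leq1$, and apply \eqref{good} with $p=2$, $\alpha=\lambda^{-1/6}$. We obtain $|\{\Car f>\tau\}|\leq C\tau^{-6/5}\|f\|_1$ for $0<\tau\le C_N$. For larger $\tau$ this follows from (i). So $\Car$ is of restricted weak type $(6/5,6/5)$, and interpolation with (ii) proves (iii).
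\end{proof}

\begin{corollary}\label{range}
Let $A$ be the Haar matrix of order $2^k\geq4$ and let $1\leq p<\infty$. Then $\Car^A$ is of weak type $(p,p)$ if and only if $p\geq2$, and it is bounded on $L^p[0,1]$ if and only if $p>2$.
\end{corollary}

\begin{proof}
Theorems \ref{main} and \ref{weak} both apply. A weak type inequality with $p<2$ would give boundedness on $L^2$ by interpolation.
\end{proof}

\begin{corollary}
Suppose that $A$ is real and that, in each row, the nonzero entries have the same absolute value. Then $\Car^A$ is bounded on $L^2[0,1]$ if and only if $\sqrt NA$ is a Hadamard matrix.
\end{corollary}

\begin{proof}
If $A$ has no zero entry, use Theorem \ref{weak}(iii). A row with a zero forms a signed pair with the constant row, and then Theorem \ref{main} applies.
\end{proof}

\section{Examples}\label{s5}

\begin{example}
If a row has exactly two nonzero entries and $N\geq3$, the two entries are opposite, so Theorem \ref{main} applies. In particular $\Car^A$ is unbounded on $L^2$ for every $3\times3$ matrix $A$ with a zero entry. By \cite[Section 5]{DPS18}, these are the $3\times 3$ matrices with uncertainty constant $2$. The theorem also covers both of the matrices
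$$\begin{pmatrix}\frac1{\sqrt3}&\frac1{\sqrt3}&\frac1{\sqrt3}\\[3pt]0&\frac1{\sqrt2}&-\frac1{\sqrt2}\\[3pt]-\frac2{\sqrt6}&\frac1{\sqrt6}&\frac1{\sqrt6}\end{pmatrix},\qquad
\begin{pmatrix}\frac12&\frac12&\frac12&\frac12\\[3pt]\frac1{\sqrt2}&-\frac1{\sqrt2}&0&0\\[3pt]0&0&\frac1{\sqrt2}&-\frac1{\sqrt2}\\[3pt]\frac12&\frac12&-\frac12&-\frac12\end{pmatrix}$$
used for compression in \cite[Section 6]{DPS18}.
\end{example}

\begin{example}
Move the last row of the $4\times4$ matrix above to the second place. The result is the Haar matrix of order $4$, and Corollary \ref{range} applies. The expansion of every $L^2$ function in this basis converges almost everywhere. Nevertheless there is no set $E$ of positive measure such that the maximal operator takes $L^2[0,1]$ into $L^2(E)$.
\end{example}

\begin{example}
Let $(\rho_{ij})$ be the two-dimensional irreducible real orthogonal representation of $\mathfrak S_3$, in a basis in which one transposition is diagonal. Take for $m_0,\dots,m_5$ the constant $1$, the sign, and the four functions $\sqrt2\rho_{ij}$. The functions \eqref{walsh} then form a representative product system on the complete product of $\mathfrak S_3$, as in \cite{Tol08}. The values of $\sqrt2\rho_{12}$ are $0$ and $\pm\sqrt6/2$. By Theorem \ref{main}, the maximal inequality fails for this system at $p=2$, the exponent not covered by the divergence results of \cite{Tol08}.
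\end{example}

The proof of Theorem \ref{main} needs both the zeros and the exact signs in a signed pair, and it says nothing about matrices without zero entries. The following question is therefore left open: is there a matrix $A$, with $\sqrt NA$ not Hadamard, for which $\Car^A$ is bounded on $L^2[0,1]$?

\end{document}
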